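# A Sharp Capacity Threshold for Learning from Data Streams under Any Memory Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that learn from data streams can keep only some of their samples, and a memory update rule decides which ones. We determine the capacity that the best possible rule needs for ill-conditioned least squares in dimension $d$. The learner may select samples in any way, store them exactly, and compute and communicate without limit. It also carries up to $d^{2-\gamma}$ bits of arbitrary state. For complex Gaussian data with small noise, we prove a sharp threshold. With a total capacity of $(1+o(1))d$ samples, a stream of that same length suffices. With capacity $(1-\delta)d$, every rule needs a stream of length $d^{1+\Omega(\gamma\delta)}$. For real data we locate the threshold within a factor of two. The obstacle is not a lack of space, since the empirical covariance matrix suffices for learning and occupies the space of about $d/2$ samples. For general distributions with statistical condition number $n$, the threshold stays at $\tilde\Theta(d)$ for rules that inspect the samples. It moves to $\tilde\Theta(n)$ for rules that do not, such as FIFO and reservoir sampling.

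## 1 Introduction

A client in federated learning may receive more samples than it can store. Marfoq et al. (2023) model this by giving each client a memory of fixed capacity and a rule that decides which samples remain in it. Their analysis covers *oblivious* rules, which never look at features or labels. They end by asking how the choice of rule matters and how a rule should be designed.

An answer requires a lower bound that holds for all rules, including those that inspect the data, and for all ways of training on the stored samples. Lower bounds on the number of bits of memory cannot provide it at large capacities. A memory that holds a large fraction of $d$ samples in dimension $d$ has room for a full second-order method.

**Our contributions.** We prove such a bound for least squares. Let $C$ be the total capacity, $N$ the length of the stream, $\kappa$ the condition number of the feature covariance, and $n$ the statistical condition number (Assumption 3). Suppose that, apart from stored samples, the learner keeps at most $d^2/\mathrm{poly}(\kappa)$ bits. The stream length needed for excess risk $1/\kappa$ is then as follows.

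| Data | Rule | Below the threshold | Above the threshold |
|---|---|---|---|
| Complex Gaussian | any | $C\le(1-\delta)d$ forces $N=\tilde\Omega(\delta^2 d\kappa^{1/3})$ | $C=N=d+\lceil d/\kappa\rceil$ suffices |
| General | any | $C\le d/2$ forces $N=\tilde\Omega(n\kappa^{1/3})$ | $C=\tilde O(d)$, $N=\tilde O(n)$ suffice |
| General | oblivious | $C\le n/4$ forces $N=\tilde\Omega(n\kappa^{1/3})$ | $C=N=\tilde O(n)$ suffices |

The first row is our main result: no selection rule can make up for a memory that is one percent too small. The other rows show when selection helps. To learn from a short stream, an oblivious rule must store essentially all of it, while a rule based on leverage scores needs only $\tilde O(d)$ samples.

**Paper outline.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 develops the lower bound and states the main result. Section 5 compares classes of rules and treats clients with historical and fresh data. Section 6 concludes. Proofs are in the appendices.

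## 2 Related Work

Several papers analyze particular rules for streaming federated learning. Wang et al. (2023) study FIFO and two selective replacement rules, Gong et al. (2023) select samples by their estimated value, and Zhao and Liang (2026) study admission and retention policies. These works give guarantees for the methods they propose. Immorlica et al. (2024) give algorithms whose whole state is a set of retained samples. To our knowledge, no earlier lower bound covers arbitrary retention rules at capacities close to the dimension.

A second line of work measures memory in bits, following Raz (2016). For isotropic Gaussian regression with subquadratic memory, Sharan et al. (2019) prove that $\Omega(d\log\log(1/\epsilon))$ samples are needed. OpenAI (2026) obtains $\Omega(d\log(1/\epsilon))$ in the noiseless case. Dagan et al. (2019) show that one pass over $d$ equations requires quadratic memory. Chen et al. (2022) give memory bounds for continual PAC learning, and Menart et al. (2026) give memory–query trade-offs for convex optimization.

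Sharan et al. conjecture that, with subquadratic memory, noiseless Gaussian regression needs $d\cdot\mathrm{poly}(\kappa)$ samples. The case $C=0$ of our theorem is a statement of this kind, with small noise and a stronger memory restriction. Our subject is large $C$, where the learner holds $\Theta(d^2)$ exact numbers and a bound based on space alone would be false (Remark 1).

On the algorithmic side, accelerated SGD uses $O(d)$ numbers and $\tilde O(n\sqrt\kappa)$ samples (Jain et al., 2018). A recent preprint (arXiv:2612.08755) adds a low-rank preconditioner to momentum. The rule we use in Section 5 is a standard combination of leverage score sampling (Spielman and Srivastava, 2011) and merge-and-reduce (Bentley and Saxe, 1980).

Our proof draws on several known ideas:

- Bounding the degree of the matrix polynomials that an algorithm can reach goes back to Nemirovski and Yudin (1983).
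- Replacing a parameter by a sum of scores is the mechanism of fingerprinting and score attacks (Cai et al., 2023).
- The fact that a short message reveals little about a Gaussian score is used in distributed estimation (Barnes et al., 2020).
- Our inclusion–exclusion step is an instance of the cluster method of Goulden and Jackson (1979), and we use the usual polarization argument to decouple Gaussian polynomials.

## 3 Problem Formulation

A sample is a pair $z=(x,y)$, with a row vector $x\in\mathbb C^{1\times d}$ and a label $y\in\mathbb C$. Real data are treated in Remark 2. For a distribution $\mathcal P$, let
$$\mathcal L_{\mathcal P}(\theta)=\mathbb E|x\theta-y|^2,\qquad \Sigma=\mathbb E[x^*x].$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A *standard Gaussian* array has independent circularly symmetric complex entries of variance one.

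There are $M$ clients with capacities $C_1,\dots,C_M$, and $C=\sum_m C_m$. All clients draw independent samples from the same $\mathcal P$. This is a special case of heterogeneous clients, so our lower bounds apply there too. We list all samples in order of arrival as $z_1,\dots,z_N$, and we let the clients pool their memories.

**Learners.** After $i$ arrivals, a learner holds a state $\mathsf s_i\in\{0,1\}^S$ and the samples indexed by a set $\mathcal I_i$, where $\mathcal I_0=\emptyset$. It updates both by
$$(\mathsf s_i,\mathcal I_i)=\Phi_i\big(\mathsf s_{i-1},\mathcal I_{i-1},(z_j)_{j\in\mathcal I_{i-1}},z_i\big),\qquad \mathcal I_i\subseteq\mathcal I_{i-1}\cup\{i\},\quad|\mathcal I_i|\le C .$$
Its output $\hat\theta$ is a function of $\mathsf s_N$, $\mathcal I_N$ and $(z_j)_{j\in\mathcal I_N}$. These maps are arbitrary measurable functions and may depend on a free random seed. The rule is *oblivious* if the sets $\mathcal I_i$ depend only on the seed.

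The state contains everything else that the server and the clients remember, such as models, momenta, control variates and sample weights. Any amount of communication and computation may take place between two arrivals. A batch is processed by loading it into memory one sample at a time. The model therefore includes the meta-algorithm of Marfoq et al. (2023), with its models stored in finite precision. A rule that inspects a whole batch before evicting anything needs room for that batch, and this room counts toward $C$.

We measure the *true error*
$$\epsilon_{\rm true}=\mathbb E\,\mathcal L_{\mathcal P}(\hat\theta)-\min_\theta\mathcal L_{\mathcal P}(\theta)$$
under the following assumptions.

**Assumption 1.** (Conditioning) $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\mathbb E|y|^2\le1$.

**Assumption 2.** (Small noise) $\min_\theta\mathcal L_{\mathcal P}(\theta)\le\kappa^{-2}$.

**Assumption 3.** (Statistical condition number) $\mathbb E[(x\Sigma^{-1}x^*)\,x^*x]\preceq n\Sigma$.

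Assumption 3 is taken from Jain et al. (2018). Let $\mathfrak P(\kappa,n)$ be the class of distributions satisfying all three assumptions. Let $\mathfrak G(\kappa)$ be the class of centered circular Gaussian distributions satisfying the first two. Then $\mathfrak G(\kappa)\subseteq\mathfrak P(\kappa,d+1)$.

## 4 A Lower Bound for Every Memory Update Rule

Throughout this section, $\delta\in(0,1/2]$, $\kappa$ exceeds a sufficiently large constant $\kappa_0(\delta)$, and
$$C\le(1-\delta)d,\qquad d\le S\le d^2\kappa^{-200/\delta}.\tag{1}$$
We set
$$h=\Big\lceil\frac{36\ln\kappa}{\delta}\Big\rceil,\quad R=\Big\lfloor\frac{\kappa^{1/3}}{35h}\Big\rfloor,\quad k=hR,\quad q=1-\frac1k,\quad\sigma=\kappa^{-2},\quad\Lambda=2k^{3/2},$$
and consider streams of length $N=(R-1)\lfloor\delta d/2\rfloor$.

### 4.1 General Analysis

Let $\sqrt d\,G$ be a standard Gaussian $d\times d$ matrix and $v$ a fixed unit vector. Draw independent standard Gaussian columns $a_i$ and rows $\xi_i$, and define
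$$b_i=a_i^*G+\sigma\xi_i,\qquad x_i=\tfrac15(a_i^*-qb_i),\qquad y_i=a_i^*v .$$
Given $G$, the samples are i.i.d. from a Gaussian distribution $\mathcal P_G$. With $B=I-qG$,
$$\mathcal L_{\mathcal P_G}(5\vartheta)=\|B\vartheta-v\|^2+q^2\sigma^2\|\vartheta\|^2.\tag{2}$$
An accurate learner approximates $B^{-1}v=\sum_j q^jG^jv$, so its output is correlated with $G^kv$. We show that no learner achieves this correlation.

Divide the stream into $R$ phases. Phase 1 is empty, and each later phase has $\lfloor\delta d/2\rfloor$ arrivals. For each phase $p$, partition $[N]$ into three sets:

- the *available* samples $\mathcal A_p$, which are stored at the start of phase $p$ or arrive during it;
- the *evicted* samples $\mathcal E_p$, which were discarded before phase $p$;
- the *upcoming* samples $\mathcal U_p$, which arrive after phase $p$.

The first two sets depend on the data, and $|\mathcal A_p|\le(1-\delta/2)d$. For $\mathcal S\subseteq[N]$, let $P_{\mathcal S}$ be the orthogonal projection onto the span of $\{a_i:i\in\mathcal S\}$, and let
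$$\Gamma_{\mathcal S}=\frac1{d\sigma}\sum_{i\in\mathcal S}a_i\xi_i .$$
Write $P_p=P_{\mathcal A_p}$ and $Q_p=I-P_p$. We assign $h$ of the $k$ factors of $G^k$ to each phase, and split them into an earlier part and a later part:
$$E_p=(P_pG)^h+\sum_{j=0}^{h-1}(P_pG)^jQ_p\Gamma_{\mathcal E_p}G^{h-1-j},\qquad L_p=\sum_{j=0}^{h-1}(P_pG)^jQ_p\Gamma_{\mathcal U_p}G^{h-1-j}.\tag{3}$$

Call $D\subseteq[R-1]$ *separated* if it contains no two consecutive integers. For such $D$, let $\Pi_D=W_R\cdots W_1$, where $W_p=L_p$ if $p\in D$, $W_p=E_p$ if $p-1\in D$, and $W_p=G^h$ otherwise. The correlation decomposes as follows (proof in Appendix A.2).

**Lemma 4.1.** Let $\hat u$ be a function of the learner's output with $\|\hat u\|\le1$. Then
$$\mathbb E[\hat u^*G^kv]=-\sum_{D\ne\emptyset\text{ separated}}(-1)^{|D|}\,\mathbb E[\hat u^*\Pi_Dv].$$

Every term on the right contains a block $E_{p+1}L_p$. This block applies upcoming samples to a vector first and earlier samples afterwards, against their order of arrival. The earlier samples are either still available or already evicted, and we treat the two cases in turn.

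### 4.2 Bounding the Contribution of Available Samples

The next lemma (proof in Appendix A.3) holds for all choices of stored samples at once. Let $\mathbf A$ be the matrix with columns $a_1,\dots,a_N$.

**Lemma 4.2.** With probability at least $1-e^{-\sqrt d/2}$, the pair $(G,\mathbf A)$ lies in the set $\Omega$ defined by the following conditions.

(i) $\|G\|\le3$, and $\|(I-\zeta G)^{-1}\|\le\Lambda$ for all complex $\zeta$ with $|\zeta|\le q$.

(ii) $\|\mathbf A\|\le3\sqrt{Rd}$.

(iii) For all $\mathcal S,\mathcal S'\subseteq[N]$ of size at most $(1-\delta/2)d$ and all $0\le j<h$,
$$\|(P_{\mathcal S'}G)^h(P_{\mathcal S}G)^j\|_F\le\kappa^{-8}\sqrt d .$$

Condition (iii) says that the available samples lose track of a typical direction after $h$ multiplications. A selection rule may favor a few special directions. The Frobenius norm is still enough, because the direction produced by $L_p$ depends on noise that arrives after the selection.

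### 4.3 Bounding the Contribution of Evicted Samples

Evicted samples affect the future only through the state and the indices of the stored samples. These take far fewer than $d^2$ bits. Combining this fact with Lemma 4.2 gives a small factor for every block (proof in Appendix A.4).

**Theorem 4.3.** For every $(G,\mathbf A)\in\Omega$ and every nonempty separated $D$,
$$\big|\mathbb E[\hat u^*\Pi_Dv\mid G,\mathbf A]\big|\le\kappa^{-2|D|}.$$

The geometric decay in $|D|$ lets us sum the exponentially many terms of Lemma 4.1.

### 4.4 Main Result

**Theorem 4.4.** There is an absolute constant $c>0$ such that the following holds for all $\delta\in(0,1/2]$ and $\kappa\ge\kappa_0(\delta)$.

(a) Under (1), every learner that receives
$$N\le c\,\delta^2\,\frac{d\,\kappa^{1/3}}{\ln\kappa}$$
samples has $\epsilon_{\rm true}>2/\kappa$ for some $\mathcal P\in\mathfrak G(\kappa)$, whatever its memory update rule.

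(b) If $C\ge N=d+\lceil d/\kappa\rceil$, storing the stream and minimizing the empirical risk gives $\epsilon_{\rm true}\le1/\kappa$ for every $\mathcal P\in\mathfrak G(\kappa)$.

The proof is in Appendix A.5. For a state of $d^{2-\gamma}$ bits with $0<\gamma\le1$, take $\kappa=d^{\gamma\delta/200}$. The required stream length is then $(1+o(1))d$ just above the threshold, and at least $d^{1+\gamma\delta/600-o(1)}$ below it.

**Remark 1.** The empirical risk depends only on the Hermitian matrix $\sum_i z_i^*z_i$. This matrix can be updated online and consists of $(d+1)^2$ real numbers, as many as $(d+1)/2$ samples. A memory of $0.99d$ samples has almost twice that size, yet under every rule it needs a polynomially longer stream. Raw samples are thus a strictly weaker form of memory than a summary of the same size. The same observation shows that some bound on $S$ is necessary.

**Remark 2.** Map $(x,y)$ to the real sample $\sqrt2(\operatorname{Re}x,-\operatorname{Im}x;\operatorname{Re}y)$ and $\theta$ to $(\operatorname{Re}\theta,\operatorname{Im}\theta)$. For circular Gaussian data this preserves the risk function. Part (a) therefore holds for real Gaussian regression in dimension $2d$. Part (b) holds over the reals with one extra sample. The real threshold lies between half the dimension and the dimension.

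## 5 Case Studies

### 5.1 Oblivious and Content-Aware Rules

For Gaussian data, inspecting the samples does not move the threshold. It does when informative samples are rare (proof in Appendix B.1).

**Theorem 5.1.** Let $n\ge d+1$, and let $\kappa$ exceed a sufficiently large absolute constant.

(a) Suppose that $d\log_2(n\kappa)\le S\le\frac12d^2\kappa^{-400}$. Suppose also that either $C\le d/2$, or the rule is oblivious and $C\le n/4$. If $\epsilon_{\rm true}\le1/\kappa$ on all of $\mathfrak P(\kappa,n)$, then $N=\Omega(n\kappa^{1/3}/\ln\kappa)$.

(b) With $N=\lceil8n\ln(d\kappa^3)\rceil$, the error $1/\kappa$ is attained on all of $\mathfrak P(\kappa,n)$ by an oblivious rule with $C=N$. It is also attained by a rule that inspects the samples, with $C=O(d\log^4N)$ and $S=O(d\log^5N)$.

The second learner in (b) minimizes a weighted empirical risk over its memory, with weights that depend on the samples. Each client can also run the rule on its own stream, with this capacity and state per client, because the weighted risks add.

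The restriction to oblivious rules can be very costly. Take $\kappa=d^{1/1000}$ and $n=\exp(d^{1/20})$. To learn from $O(n\log d)$ samples, a content-aware rule stores $O(d^{6/5})$ of them. An oblivious rule with the same state must store exponentially many.

### 5.2 Historical and Fresh Clients

Consider the scenario studied by Marfoq et al. (2023). Historical clients permanently hold $N_{\rm hist}$ samples in total. Each fresh client $m$ receives a batch of $C_m$ samples per round, computes an arbitrary message from this batch and the current state, and discards the batch. Let $S$ bound the size of the state together with the fresh clients' messages in one round. The following is proved in Appendix B.2.

**Corollary 5.2.** Let $\delta$, $\kappa$ and $S$ be as in Theorem 4.4(a). If
$$N_{\rm hist}+\max_{m\text{ fresh}}C_m\le(1-\delta)d,$$
then error $1/\kappa$ on $\mathfrak G(\kappa)$ requires $\Omega(\delta^2d\kappa^{1/3}/\ln\kappa)$ samples. If $N_{\rm hist}\ge d+\lceil d/\kappa\rceil$, the minimizer of the historical empirical risk attains this error without fresh data.

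The lower bound holds even if the fresh clients together hold far more than $d$ samples in every round. A historical dataset that makes up an $O(\kappa^{-1/3}\ln\kappa)$ fraction of the data can therefore outperform every algorithm that uses only the fresh clients. Marfoq et al. observed a similar effect with neural networks and 5% historical data. The corollary shows that, for least squares, such an effect can be independent of the training algorithm.

## 6 Conclusion

We located the capacity threshold for least squares on data streams over all memory update rules. Below $d$ samples, no rule avoids a polynomial increase in the length of the stream. Between $\tilde O(d)$ and a constant fraction of $n$, only rules that inspect the data avoid it.

Some gaps remain. Below the threshold we prove a factor $\kappa^{1/3}$, while accelerated SGD pays $\kappa^{1/2}$, so the exact sample complexity there is not settled by our argument. The sharp constant in the capacity is proved only for complex data. The exponent $200/\delta$ is not optimized and makes the result asymptotic. Finally, the proof needs nonzero noise.

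## A Proofs

For $\kappa\ge\kappa_0(\delta)$, the parameters of Section 4 satisfy
$$R\ge2,\quad k^3\le\kappa,\quad\Lambda\le\frac{\sqrt\kappa}{100},\quad9^h\le\kappa^{80/\delta},\quad N\le\frac{Rd}4,\quad d\ge\kappa^{200/\delta}\ge\kappa^{400}.\tag{4}$$
In particular, $d$ is large and $d^k=e^{o(\sqrt d)}$. We write $\Xi$ for the $N\times d$ matrix with rows $\xi_i$. We write $\mathbf A_{\mathcal S}$ for the columns of $\mathbf A$ indexed by $\mathcal S$, and $\|w\|_{L^2}=(\mathbb E\|w\|^2)^{1/2}$.

### A.1 Properties

**Lemma A.1.** Let $Z-\mu$ be a centered circular Gaussian array, and let $f$ be a polynomial in the entries of $Z$, without complex conjugates. Then $\mathbb Ef(Z)=f(\mu)$.

*Proof.* Expand $f$ around $\mu$. The law of $Z-\mu$ is invariant under multiplication by $e^{i\phi}$, so each homogeneous part of positive degree has mean zero. ∎

**Lemma A.2.** Let $T_1,\dots,T_a$ be fixed orthogonal projections, with $a+1\le\sqrt d/2$. Then
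$$\mathbb E\|T_aG\cdots T_1G\|_F^2\le d\prod_{i=1}^a\frac{\operatorname{tr}T_i}{d}+2(a+1)\sqrt d .$$
Moreover, $\mathbb E\|G^av\|^2\ge1$.

*Proof.* By Wick's formula, the expectation is a sum over permutations $\pi$ of $[a]$. The term of $\pi$ pairs the $i$-th factor $G$ of the word with the $\pi(i)$-th factor of its conjugate. It equals $d^{-a}$ times a product of traces, one for each loop of identified indices. Each trace is that of a product of projections, so its modulus is at most $d$. The identity permutation gives $d\prod_i(\operatorname{tr}T_i/d)$.

Set $\pi(0)=0$ and $\pi(a+1)=a+1$. The loops partition the $a+1$ gaps of the word, counting its two ends as gaps. Gap $i$ is alone in its loop exactly when $\pi(i+1)=\pi(i)+1$. If this equality fails for $\ell$ gaps, there are at most $a+1-\ell/2$ loops, so the term has modulus at most $d^{1-\ell/2}$.

Such a permutation is determined by the $\ell$ gaps and by the order of the blocks between them. There are therefore at most $\binom{a+1}{\ell}\ell!\le(a+1)^\ell$ of them. Summing over $\ell\ge1$ proves the first claim.

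If all $T_i=I$, every term is nonnegative, so $\mathbb E\|G^a\|_F^2\ge d$. Invariance under unitary conjugation gives the second claim. ∎

**Lemma A.3.** Let $\Pi$ be a product of at most $R$ factors of the form $G^h$, $E_p$ or $L_p$. Then $\mathbb E\|\Pi\|^4\le d^{8k}$. This also holds conditionally on $(G,\mathbf A)\in\Omega$. It still holds if, in each factor, $\Xi$ is replaced by a standard Gaussian matrix independent of $(G,\mathbf A)$ and multiplied by at most $\sqrt R$.

*Proof.* Whatever the index sets, a factor with noise matrix $\Xi$ has norm at most $(h+1)Z^h\le(2Z)^h$, where
$$Z=1+\|G\|+\frac{\sqrt R\,\|\mathbf A\|\,\|\Xi\|_F}{d\sigma}.$$
The Frobenius norm of a standard Gaussian array with $t$ entries has $L^{4k}$ norm at most $\sqrt{t+2k}$. By (4), $\|2Z\|_{L^{4k}}\le d^2$ in all cases. Hölder's inequality concludes the proof. ∎

### A.2 Proof of Lemma 4.1

Let $\mathcal D$ consist of the seed and all pairs $(a_i,b_i)$. It determines $\hat u$, the index sets and the projections. Given $\mathcal D$, the density of $G$ is proportional to
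$$\exp\Big(-d\|G\|_F^2-\sigma^{-2}\sum_i\|b_i-a_i^*G\|^2\Big).$$
This is a circular Gaussian law around a mean $\bar G$ that satisfies
$$d\,\bar G=\sigma^{-2}\sum_ia_i(b_i-a_i^*\bar G).\tag{5}$$
Substitute $\xi_i=(b_i-a_i^*G)/\sigma$ in (3). Each $\Pi_D$ becomes a polynomial in the entries of $G$, without conjugates, whose coefficients depend only on $\mathcal D$. It is integrable by Lemma A.3. By Lemma A.1, $\mathbb E[\Pi_D\mid\mathcal D]$ is its value at $G=\bar G$.

We now evaluate everything at $G=\bar G$. Equation (5) reads $G=\Gamma_{[N]}$. Since $Q_pa_i=0$ for $i\in\mathcal A_p$, we get $Q_pG=Q_p(\Gamma_{\mathcal E_p}+\Gamma_{\mathcal U_p})$. The telescoping identity
$$G^h=(P_pG)^h+\sum_{j=0}^{h-1}(P_pG)^j(Q_pG)G^{h-1-j}$$
then gives $G^h=E_p+L_p$ for every $p$. Also, $E_1=0$ because $\mathcal A_1=\mathcal E_1=\emptyset$, and $L_R=0$ because $\mathcal U_R=\emptyset$.

Consider $\sum_D(-1)^{|D|}\Pi_D$ over all separated sets, including the empty set. Replace each factor $W_p=G^h$ by $E_p+L_p$ and expand. We obtain words with a letter $E$ or $L$ in each position. For a given word, let $\Delta$ be the set of $p$ such that position $p$ holds $L$ and position $p+1$ holds $E$. The set $\Delta$ is separated, and the coefficient of the word is $\sum_{D\subseteq\Delta}(-1)^{|D|}$.

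This coefficient vanishes unless $\Delta=\emptyset$. A word with $\Delta=\emptyset$ contains $E_1$ or $L_R$, so it equals zero. The whole sum is therefore zero. Since $\Pi_\emptyset=G^k$, multiplying by $\hat u^*$ and $v$ and taking expectations proves the lemma. ∎

### A.3 Proof of Lemma 4.2

The bounds $\|G\|\le3$ and (ii) are standard and fail with probability $e^{-\Omega(d)}$.

**Bound the resolvent.** We use two published results.

First, let $X=A_0+\sum_{i\ge1}g_iA_i$, with Hermitian $2d\times2d$ matrices $A_i$ and independent real standard normals $g_i$. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with free semicircular elements $s_i$. Put $\varsigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $\upsilon^2$ be the operator norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within $O(\sqrt{\varsigma\upsilon}\,\log^{3/4}(2d)+\upsilon t)$ of the spectrum of $X_{\rm free}$ (Bandeira et al., 2023).

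Second, a circular element $\mathsf c$ of variance one satisfies $\|\mathsf c^j\|^2=(j+1)^{j+1}/j^j\le e(j+1)$ (Oravecz, 2001; Larsen, 2002).

Fix $|\zeta|\le q$, and let $X$ be the Hermitian dilation of $I-\zeta G$. Then $\varsigma\le1$, $\upsilon=O(d^{-1/2})$, and $X_{\rm free}$ is the dilation of $1-\zeta\mathsf c$. By Cauchy–Schwarz,
$$\|(1-\zeta\mathsf c)^{-1}\|\le\sum_{j\ge0}q^j\sqrt{e(j+1)}\le\sqrt e\,k^{3/2}.$$
Take $t=d^{1/4}$, and take a union bound over a $d^{-1/4}$-net of the disc with $O(\sqrt d)$ points. Outside an event of probability $O(\sqrt d)e^{-\sqrt d}$, and for all $|\zeta|\le q$, the smallest singular value of $I-\zeta G$ is at least
$$e^{-1/2}k^{-3/2}-O(d^{-1/4}\log d)\ge1/\Lambda .$$
This proves (i). By Cauchy's integral formula, (i) also implies
$$\|G^j\|\le q^{-j}\Lambda\le4\Lambda\qquad(0\le j\le k).\tag{6}$$

**Bound the projected products.** Condition on $\mathbf A$, which is independent of $G$, and fix $\mathcal S,\mathcal S',j$. Let $f(G)$ be the norm in (iii). Lemma A.2 gives
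$$\mathbb Ef^2\le d\,(e^{-\delta h/2}+4hd^{-1/2})\le d\,(\kappa^{-18}+4hd^{-1/2}).$$
On the convex set $\{\|G\|\le3\}$, the function $f$ is $2h9^h$-Lipschitz for the Frobenius norm. Let $\tilde f$ be its composition with the nearest-point projection onto this set. Then $\tilde f$ has the same Lipschitz constant everywhere. Since $\mathbb P(\tilde f\ne f)<1/4$, Markov's inequality shows that its median is at most $2(\mathbb Ef^2)^{1/2}$.

By Gaussian concentration and (4), with probability at least $1-e^{-Rd}$,
$$\tilde f\le\sqrt d\,\big(2\kappa^{-9}+4\sqrt h\,d^{-1/4}\big)+2h9^h\sqrt R\le\kappa^{-8}\sqrt d .$$
There are at most $h4^N$ choices of $(\mathcal S,\mathcal S',j)$, and $h4^Ne^{-Rd}\le he^{-d}$. Adding the failure probabilities completes the proof. ∎

### A.4 Proof of Theorem 4.3

Fix the seed and $(G,\mathbf A)\in\Omega$, so that only $\Xi$ is random. Let $D=\{p_1<\dots<p_r\}$, and note that $2r\le R$. For suitable exponents $\alpha_s\le k$,
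$$\Pi_D=M_r\cdots M_1G^{\alpha_0},\qquad M_s=G^{\alpha_s}E_{p_s+1}L_{p_s}.$$

**Decoupling.** Write $\Xi=(2r)^{-1/2}\sum_{s=1}^r(X_s+Y_s)$, with independent standard Gaussian $N\times d$ matrices $X_s$ and $Y_s$. Given $\Xi$, these matrices are jointly circular Gaussian around the common mean $\Xi/\sqrt{2r}$. The output and the index sets are functions of $\Xi$.

By Lemma A.1, $\mathbb E[\hat u^*\Pi_Dv]$ does not change if we replace the noise rows in $L_{p_s}$ by those of $\sqrt{2r}\,Y_s$, and the noise rows in $E_{p_s+1}$ by those of $\sqrt{2r}\,X_s$. We make this replacement in every $M_s$. The learner itself still runs on $\Xi$. Put
$$w_0=G^{\alpha_0}v,\qquad w_s=M_sw_{s-1},\qquad\tilde{\mathbf A}=\frac{\sqrt{2r}}{d\sigma}\mathbf A,\qquad\|\tilde{\mathbf A}\|\le\rho:=\frac{3R}{\sigma\sqrt d}.$$

**Averaging over evicted samples.** Let $\mathsf m_s$ consist of the state at the end of phase $p_s$ and the stored index sets at the start and at the end of that phase. It takes at most $2^{S+2N}\le2^{RS}$ values. It determines all projections and index sets that appear in $M_s$.

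Let $X_s^-$ denote the rows of $X_s$ in $\mathcal E_{p_s+1}$, and $Y_s^+$ the rows of $Y_s$ in $\mathcal U_{p_s}$. Let $\mathcal F_s$ be generated by $\mathsf m_1,\dots,\mathsf m_s$ and by all rows of the $2r$ noise matrices except $X_1^-,\dots,X_s^-$. In particular, $\mathcal F_0$ is generated by all the noise.

The evicted sets increase with time, and an evicted sample is never read again. The run of the learner after phase $p_s$ is therefore $\mathcal F_s$-measurable. It follows that $\mathcal F_s\subseteq\mathcal F_{s-1}$, that $M_s$ is $\mathcal F_{s-1}$-measurable, and that $\hat u$ is $\mathcal F_r$-measurable. With $\bar w_s=\mathbb E[w_s\mid\mathcal F_s]$, we obtain
$$|\mathbb E[\hat u^*w_r]|\le\|\bar w_r\|_{L^2},\qquad\bar w_s=\mathbb E[M_s\bar w_{s-1}\mid\mathcal F_s].\tag{7}$$

Fix $s$ and write $p=p_s$, $X=X_s^-$ and $Y=Y_s^+$. Let $\mathcal H$ be generated by the same variables as $\mathcal F_s$, except $Y$. The set $\mathcal U_p$ is deterministic, and its samples arrive after $\mathsf m_s$ is formed. Hence $\mathsf m_1,\dots,\mathsf m_s$ and $w_{s-1}$ are functions of the noise other than $Y$, and so is $\bar w_{s-1}$. Thus $Y$ is standard Gaussian and independent of $(\mathcal H,X,\bar w_{s-1})$.

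Write $\bar w_s=T_1+T_2$, where $T_1$ comes from the term $(P_{p+1}G)^h$ of $E_{p+1}$ and $T_2$ from its remaining terms.

**Bound $T_1$.** We have
$$T_1=\sum_{j<h}G^{\alpha_s}(P_{p+1}G)^h(P_pG)^jQ_p\tilde{\mathbf A}_{\mathcal U_p}\,Y\,G^{h-1-j}\,\mathbb E[\bar w_{s-1}\mid\mathcal H].$$
For a fixed matrix $H$ and vector $w$, $\mathbb E\|HYw\|^2=\|H\|_F^2\|w\|^2$. Lemma 4.2(iii) and (6) give
$$\|T_1\|_{L^2}\le h(4\Lambda)^2\kappa^{-8}\sqrt d\,\rho\,\|\bar w_{s-1}\|_{L^2}=48\Lambda^2k\kappa^{-6}\|\bar w_{s-1}\|_{L^2}\le\kappa^{-4}\|\bar w_{s-1}\|_{L^2}.\tag{8}$$

**Bound $T_2$.** This is a sum over $j,j'<h$ of terms $H'\,\mathbb E[XHYw\mid\mathcal F_s]$, where
$$H'=G^{\alpha_s}(P_{p+1}G)^{j'}Q_{p+1}\tilde{\mathbf A}_{\mathcal E_{p+1}},\qquad H=G^{h-1-j'}(P_pG)^jQ_p\tilde{\mathbf A}_{\mathcal U_p},\qquad w=G^{h-1-j}\bar w_{s-1}.$$
Both $H$ and $H'$ are $\mathcal H$-measurable. Define
$$\lambda=\sup_{\|K\|_F\le1}\mathbb E\big[|\langle K,X\rangle|^2\mid\mathcal H\big].$$
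Let $Y_{\cdot l}$ be the $l$-th column of $Y$ and $w(l)$ the $l$-th entry of $w$. By the independence of $Y$,
$$\mathbb E[XHYw\mid\mathcal F_s]=\sum_l\mathbb E[w(l)X\mid\mathcal H]\,H\,Y_{\cdot l}.$$
The squared norm of this vector, averaged over $Y$, equals $\sum_l\|\mathbb E[w(l)X\mid\mathcal H]H\|_F^2$. By duality and Cauchy–Schwarz,
$$\|\mathbb E[w(l)X\mid\mathcal H]\|_F^2\le\lambda\,\mathbb E[|w(l)|^2\mid\mathcal H].$$
We bound $G^{\alpha_s}$ by (6), and each of the other $2h-2$ factors $G$ by $3$. This gives
$$\|T_2\|_{L^2}\le4\Lambda h^29^h\rho^2\,\big(\mathbb E[\lambda\|\bar w_{s-1}\|^2]\big)^{1/2}.\tag{9}$$

**Bound $\lambda$.** Fix a value $\mu$ of $(\mathsf m_1,\dots,\mathsf m_s)$. It specifies the rows that make up $X_1^-,\dots,X_s^-$. Let $V_\mu$ be these rows, and $V_\mu'$ all remaining rows other than $Y$. For fixed $\mu$, the arrays $V_\mu$ and $V'_\mu$ are independent and standard Gaussian.

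On the event that $\mu$ occurs, the law of $V_\mu$ given $\mathcal H$ is the standard Gaussian law conditioned on an event of probability
$$\pi_\mu=\mathbb P\big((\mathsf m_1,\dots,\mathsf m_s)=\mu\mid V'_\mu\big).$$
Let $\pi$ be the value of $\pi_\mu$ at the realized $\mu$. Each $\mu$ contributes at most one to $\mathbb E[1/\pi]$, so $\mathbb E[1/\pi]\le2^{rRS}$.

A standard complex Gaussian $g$ satisfies $\mathbb Ee^{|g|^2/2}=2$. Jensen's inequality therefore gives $e^{\lambda/2}\le2/\pi$. With $S'=R^2S\ge4d$, we conclude that $\mathbb Ee^{\lambda/2}\le e^{S'}$.

When $\lambda>4S'$, we have $\lambda^2\le e^{\lambda/8}\le e^{\lambda/2-3S'/2}$. Hence $\mathbb E[\lambda^2\mathbf 1\{\lambda>4S'\}]\le e^{-S'/2}\le e^{-2d}$. By Cauchy–Schwarz and Lemma A.3,
$$\mathbb E[\lambda\|\bar w_{s-1}\|^2]\le4R^2S\,\|\bar w_{s-1}\|_{L^2}^2+e^{-d}d^{4k}.$$
By (1) and (4),
$$4\Lambda h^29^h\rho^2\cdot2R\sqrt S\le72\Lambda k^3\kappa^4\,9^h\frac{\sqrt S}{d}\le\kappa^{6-20/\delta}\le\kappa^{-4}.$$
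Substituting in (9) yields
$$\|T_2\|_{L^2}\le\kappa^{-4}\|\bar w_{s-1}\|_{L^2}+e^{-d/4}.\tag{10}$$

**Conclusion.** From (8) and (10), $\|\bar w_s\|_{L^2}\le\kappa^{-3}\|\bar w_{s-1}\|_{L^2}+e^{-d/4}$. Since $\|w_0\|\le4\Lambda$,
$$\|\bar w_r\|_{L^2}\le4\Lambda\kappa^{-3r}+2e^{-d/4}\le\kappa^{-2r}.$$
We apply (7) and average over the seed. ∎

### A.5 Proof of Theorem 4.4

**Part (a).** For a small absolute constant $c$, we have $(R-1)\lfloor\delta d/2\rfloor\ge c\delta^2d\kappa^{1/3}/\ln\kappa$. A learner can ignore extra samples, so we may take $N=(R-1)\lfloor\delta d/2\rfloor$.

Combine Lemma 4.1 with Theorem 4.3 on $\Omega$, and with Lemmas 4.2 and A.3 outside $\Omega$. For every function $\hat u$ of the output with $\|\hat u\|\le1$,
$$|\mathbb E[\hat u^*G^kv]|\le(1+\kappa^{-2})^R-1+2^Rd^{2k}e^{-\sqrt d/4}\le\frac1\kappa.\tag{11}$$

Let $\Omega_0$ be the event in Lemma 4.2(i). On $\Omega_0$, the covariance $\Sigma=(B^*B+q^2\sigma^2I)/25$ lies between $I/(25\Lambda^2)$ and $I$. Also $\mathbb E|y|^2=1$, and (2) bounds the minimal risk by $\sigma^2\Lambda^2\le\kappa^{-2}$. Thus $\mathcal P_G\in\mathfrak G(\kappa)$.

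Suppose that $\epsilon_{\rm true}\le2/\kappa$ on all of $\mathfrak G(\kappa)$. Let $\vartheta$ be the projection of $\hat\theta/5$ onto the ball of radius $\Lambda$. On $\Omega_0$ this ball contains $B^{-1}v$, so (2) gives
$$\mathbb E\big[\|\vartheta-B^{-1}v\|^2\mid G\big]\le3\Lambda^2/\kappa\le(0.02)^2 .$$

Both the law of $G$ and the event $\Omega_0$ are invariant under $G\mapsto e^{i\phi}G$. On $\Omega_0$, the series $B^{-1}=\sum_jq^jG^j$ converges absolutely. Averaging over $\phi$ removes every term except $j=k$:
$$\mathbb E\big[\mathbf 1_{\Omega_0}(B^{-1}v)^*G^kv\big]=q^k\omega,\qquad\omega:=\mathbb E\big[\mathbf 1_{\Omega_0}\|G^kv\|^2\big].$$
Lemmas A.2, A.3 and 4.2 give $\omega\ge1-d^{4k}e^{-\sqrt d/4}\ge1/2$. Since $q^k\ge1/4$,
$$|\mathbb E[\vartheta^*G^kv]|\ge\frac\omega4-0.02\sqrt\omega-\Lambda d^{2k}e^{-\sqrt d/4}\ge0.1 .$$
Applying (11) to $\hat u=\vartheta/\Lambda$ bounds the same quantity by $\Lambda/\kappa<0.1$. This is a contradiction.

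**Part (b).** For Gaussian data, $y-x\theta^\star$ is independent of $x$, where $\theta^\star$ minimizes the risk. Its variance $\nu^2$ is at most $\kappa^{-2}$. The true error of least squares equals $\nu^2\,\mathbb E\operatorname{tr}(Z^*Z)^{-1}$, for a standard Gaussian $N\times d$ matrix $Z$. By the formula for the mean of a complex inverse Wishart matrix, this is $\nu^2d/(N-d)\le1/\kappa$. ∎

## B Case Studies

### B.1 Proof of Theorem 5.1

**Part (a).** Let $\beta=(d+1)/n$. For $\mathcal P\in\mathfrak G(\kappa)$, define $\mathcal P^\beta$ as follows. With probability $\beta$, the sample is *marked* and equals $\beta^{-1/2}z$ with $z\sim\mathcal P$. Otherwise it is zero. The risk function is unchanged, and $\mathcal P^\beta\in\mathfrak P(\kappa,n)$.

Let $N_0=\lfloor cd\kappa^{1/3}/(4\ln\kappa)\rfloor$. Suppose that a learner as in the statement attains error $1/\kappa$ with $N\le N_0/(2\beta)$. We build a learner for $\mathfrak G(\kappa)$ with $N_0$ samples, capacity $\lfloor d/2\rfloor$ and $2S$ bits.

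The new learner draws the marks from its seed and simulates the given one, using its own rescaled samples at the marked positions. It stores only marked samples. If the simulated rule is oblivious, the simulated index set is known from the seed. If instead $C\le d/2$, that set fits in $d\log_2(n\kappa)\le S$ additional bits. The new learner outputs zero if it runs out of samples or of capacity.

By Chernoff's bound, it runs out of samples with probability at most $e^{-N_0/6}$. It cannot run out of capacity if $C\le d/2$. For an oblivious rule with $C\le n/4$, the number of marks in $\mathcal I_{i-1}$ is, given that set, binomial with mean at most $(d+1)/4$. It is independent of the mark of sample $i$. An overflow can occur only at a marked arrival, so its probability is at most $\beta Ne^{-d/20}\le N_0e^{-d/20}$.

The excess risk of the zero model is at most one. The new learner therefore has error at most $2/\kappa$ on $\mathfrak G(\kappa)$. This contradicts Theorem 4.4(a) with $\delta=1/2$, so $N>N_0/(2\beta)$.

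**Part (b).** Let $J=\lceil\log_2N\rceil$ and $K=\lceil c_1dJ^3\rceil$, for a large absolute constant $c_1$. The *Gram matrix* of samples $z_i$ with weights $\omega_i$ is $\sum_i\omega_iz_i^*z_i$.

*Reduction step.* Any $2K$ weighted samples can be reduced to at most $K$, with each remaining weight multiplied by 1 or 4, so that the Gram matrix changes by a factor within $1\pm1/(4J)$ in the semidefinite order.

To see this, normalize the Gram matrix to the identity on its range. The leverage scores sum to at most $d+1$. Keep the samples whose score exceeds $4(d+1)/K$; there are at most $K/4$ of them. Keep each other sample independently with probability $1/4$, and multiply its weight by 4. By Markov's inequality, at most $K$ samples remain with probability at least $1/3$. By the matrix Bernstein inequality (Tropp, 2012), the approximation fails with probability at most
$$2(d+1)\exp\Big(-\frac{K}{48(d+1)(4J)^2}\Big)<\frac13 .$$
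A suitable reduction therefore exists, and the learner selects one.

*Memory update rule.* Collect arriving samples with weight one. Every $K$ of them form a block of level zero. Whenever two blocks have the same level, reduce their union to one block of the next level. At most $(J+2)K$ samples are stored, and the level and weight of each take $O(\log J)$ bits. No sample undergoes more than $J$ reductions. The final weighted Gram matrix thus lies between $3/4$ and $4/3$ times that of the whole stream.

*Error.* By Assumption 1, the ball $\{\|\theta\|^2\le\kappa\}$ contains the risk minimizer $\theta^\star$. Let $\hat\theta$ minimize the weighted empirical risk over this ball. Write $\hat{\mathcal L}$ and $\hat\Sigma$ for the empirical risk and covariance of the whole stream. Then $\hat{\mathcal L}(\hat\theta)\le2\hat{\mathcal L}(\theta^\star)$. This also holds for the oblivious learner that stores everything.

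Let $Z=\Sigma^{-1/2}x^*x\,\Sigma^{-1/2}$. Assumption 3 gives $\mathbb Ee^{-tZ}\preceq(1-t+t^2n/2)I$ for $t\ge0$. The matrix Laplace transform bound (Tropp, 2012) with $t=1/(2n)$ shows that $\hat\Sigma\succeq\Sigma/2$, except with probability at most $de^{-N/(8n)}\le\kappa^{-3}$.

When $\hat\Sigma\succeq\Sigma/2$, the triangle inequality bounds the excess risk by $2(1+\sqrt2)^2\hat{\mathcal L}(\theta^\star)\le12\hat{\mathcal L}(\theta^\star)$. In all cases the excess risk is at most $4\kappa$. Hence $\epsilon_{\rm true}\le12\kappa^{-2}+4\kappa^{-2}\le1/\kappa$. ∎

### B.2 Proof of Corollary 5.2

Load the historical samples first and never evict them. In each round, process the fresh clients one after another: load the batch, append the client's message to the state, and evict the batch. Then perform the computations of the server and of the historical clients. This is a learner in the sense of Section 3, with $S$ bits and capacity $N_{\rm hist}+\max_{m\text{ fresh}}C_m$. The first claim follows from Theorem 4.4(a), and the second from the proof of Theorem 4.4(b). ∎
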